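# Optimal Regret, up to a Constant, for Nonlinear Dynamics with Unknown Control and Matched Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlinear stochastic system that is known except for one real number $b$, the gain of the control. The noise and the control enter through the same channel, the control is charged quadratically, and the cost of the trajectory is an arbitrary nonnegative functional. For every such problem we determine the least possible worst-case multiplicative regret, up to an absolute constant factor. The answer is an explicit function of the optimal costs for known $b$. Some strategy always has regret $O(\log\log(1/|b|))$ as $b\to0$ and $O(\log\log|b|)$ as $|b|\to\infty$. The first rate cannot be improved if the uncontrolled system can blow up or violate a hard constraint. For linear dynamics and quadratic costs, the optimal regret is at most an absolute constant. For $a$-Lipschitz drifts with additive noise and quadratic running cost on $[0,T]$, it is $O(\log(2+aT))$, and this order is attained.

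## 1. Introduction

Agnostic control asks how well one can steer a system over a fixed time horizon when a parameter is unknown and no prior is given [3–6]. Performance is measured against an opponent who knows the parameter. Carruth [3] studied the system

$$dq=(aq+bu)\,dt+dW,\qquad \text{Cost}=\int_0^T(q^2+u^2)\,dt, \tag{1.1}$$

with $a$ known and $b\in\mathbb R$ unknown. For $|q_0|\ge1$, he found a strategy whose expected cost is at most $C(q_0,T)$ times that of the opponent. His proof rests on explicit formulas for (1.1). Here we ask which systems admit such a strategy, and how large the regret must be in general.

Consider a particle $q(t)\in\mathbb R^N$ governed by

$$dq=f(t,q)\,dt+g(t,q)\,\big(b\,u\,dt+dW\big),\qquad q(0)=q_0. \tag{1.2}$$

The control $u$ and the Brownian motion $W$ take values in $\mathbb R^d$. The coefficients $f,g$ are known, locally bounded, and locally Lipschitz in $q$. The noise is *matched* to the control, as in path integral control [12]. Set

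$$X(t)=W(t)+b\int_0^tu(s)\,ds .$$

We assume that the controller observes $X$. When $g$ has rank $d$, this is the same as observing $q$.

The trajectory $q$ is a function of the path $X$, and this function does not involve $b$. So any cost attached to the trajectory has the form $\Phi(X)$, and we set

$$\text{Cost}=\Phi(X)+\int_0^T|u(t)|^2dt .$$

We allow $\Phi$ to be **any measurable function with values in $[0,\infty]$**. The value $\infty$ represents blow-up or a violated constraint. Let $\mathrm P$ and $\mathrm E$ refer to the uncontrolled system, in which $X$ is a Brownian motion. To exclude trivial problems, we assume throughout that $\mathrm P[\Phi>0]>0$ and $\mathrm P[\Phi<\infty]>0$.

A *strategy* chooses $u(t)$ from the history of $X$, without using $b$. The closed loop is solved in the weak sense (see Section 3). We write $\mathrm{ECost}(u,b)$ for the expected cost and $\mathrm{ECost}_{\rm opt}(b)$ for its infimum over strategies. The *regret* and the *worst-case regret* are

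$$\mathrm{MReg}(u,b)=\frac{\mathrm{ECost}(u,b)}{\mathrm{ECost}_{\rm opt}(b)},\qquad \mathrm{MReg}^*(u)=\sup_{b\in\mathbb R}\mathrm{MReg}(u,b),$$

where $\infty/\infty=1$. For $b\neq0$, let

$$J(b)=\tfrac12b^2\,\mathrm{ECost}_{\rm opt}(b).$$

We call $[b_1,b_2]\subset(0,\infty)$ a *plateau* if $b_2\ge eb_1$ and $J(b_2)\le2J(b_1)$. With the convention $\sup\emptyset=0$, define

$$\Pi=1+\sup_{\text{plateaus }[b_1,b_2]}\ \frac{\log\log(b_2/b_1)}{1+J(b_1)} .$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $d$, $T$ and $\Phi$ as above,*

$$c\,\Pi\ \le\ \inf_u\mathrm{MReg}^*(u)\ \le\ C\,\Pi .$$

*In particular, a bounded regret strategy exists if and only if $\Pi<\infty$. The lower bound holds even if $b$ is known to be positive.*

It is classical that $J(b)=-\log \mathrm E[e^{-b^2\Phi/2}]$. Thus, up to an absolute constant, the optimal regret depends only on the distribution of the cost of doing nothing. Being told the sign of $b$ improves it by at most a constant factor.

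Even when $\Pi=\infty$, the regret need only grow very slowly.

**Theorem 2.** *For every $d$, $T$ and $\Phi$ as above, there is a strategy $u$ with $\mathrm{MReg}(u,0)\le C$ and*

$$\mathrm{MReg}(u,b)\le C\Big(1+\frac{\log\big(e+\big|\log|b|\big|\big)}{1+J(b)}\Big)\quad\text{for any } b\ne0,$$

*where $C$ is an absolute constant. Conversely, every strategy $u$ satisfies*

$$\limsup_{b\downarrow0}\frac{\mathrm{MReg}(u,b)}{\log\log(1/b)}>0\ \text{ if }\ \mathrm P[\Phi=\infty]>0,\qquad \limsup_{b\to\infty}\frac{\mathrm{MReg}(u,b)}{\log\log b}>0\ \text{ if }\ \mathrm P[\Phi=0]>0 .$$

For example, there is no bounded regret strategy for $dq=(q^2+bu)dt+dW$ if blow-up has infinite cost. There is also none for (1.1) with an added constraint $|q|\le L$, where $L>|q_0|$.

**Corollary 1.** *Write $R^*=\inf_u\mathrm{MReg}^*(u)$. With absolute constants $c,C$, the following hold.*

- (A) *If (1.2) is linear, with $g$ independent of $q$, and $\Phi$ is a nonnegative quadratic running plus terminal cost, all with bounded coefficients, then $R^*\le C$.*
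- (B) *If $g$ is the identity, $f$ is $a$-Lipschitz in $q$, and $\Phi=\int_0^T|q|^2dt$, then $R^*\le C\log(2+aT)$.*
- (C) *If in (B) we take $d=1$, $T=1$, $q_0=-1$ and $f(q)=a\max\{q,0\}$, then $R^*\ge c\log(2+a)$.*
- (D) *If $\mathrm E[\Phi]<\infty$ and $\mathrm E[\log^\varepsilon(2+1/\Phi)]<\infty$ for some $\varepsilon>0$, then $R^*<\infty$.*

Part (A) gives the theorem of [3], in the weak formulation, with a constant independent of $q_0$ and $T$. This covers the case of small $q_0$, which was left open there. Part (C) shows that the uniformity in $a$ proved in [3] is lost when $aq$ is replaced by $a\max\{q,0\}$.

We can also allow the controller to be ignorant of the direction in which each input pushes.

**Theorem 3.** *Fix $\kappa\ge1$. Replace $b$ by an unknown $d\times d$ matrix $B$, known only to satisfy $\|B\|\le\kappa\,\sigma_{\min}(B)$, where $\sigma_{\min}$ is the least singular value. Then the least worst-case regret lies between $c\,\Pi$ and $C(d,\kappa)\,\Pi$. The upper bound of Theorem 2 also holds, with $b=\sigma_{\min}(B)$ and constant $C(d,\kappa)$.*

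We do not treat noise entering outside the control channel, and we make no claim about sharp constants or efficient computation.

We now sketch the strategy. It starts from two ideas in [3]: control energy can be spent on information in an arbitrarily short time, and $|b|$ can be located by tests of geometrically increasing strength.

There is one Epoch for each integer $k$. Epoch $k$ tries to guarantee $\Phi\le2^k$, using energy of order $2^k$. It begins with a fast test. If the result is significant, we estimate $b$ and steer toward a target event $A\subset\{\Phi\le2^k\}$. To steer, we take the drift that conditions Brownian motion on $A$ and divide it by our estimate. Let $h$ be the conditional probability of $A$ under $\mathrm P$. In its own clock, $\log h$ is then a Brownian motion with constant drift, whatever $f$, $g$ and $\Phi$ may be. This removes the dynamics from the problem.

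Two difficulties remain. First, when $J(b)$ is small, a single test strong enough to detect $b$ costs far more than the opponent pays. We therefore wait, and test only when the target is in danger.

Second, false alarms lower $h$, and these losses accumulate. We group the Epochs into blocks and construct nested targets, so that $h$ can be restored to at least $1/2$ at the start of a new block. Each test then needs a threshold that is only logarithmic in the length of its block. Comparing blocks with plateaus produces $\Pi$.

Sections 2 and 3 contain preliminaries and definitions. Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bounds. Section 7 proves Corollary 1, and Section 8 proves Theorem 3.

The closest earlier work is [3]. The papers [4–6] treat (1.1) with $a$ unknown and $b$ known. For an unknown gain, stabilization is studied in [14, 15] and Bayesian control in [1]. Jia [11] studies additive regret for small gains and smooth convex terminal costs. The use of $\int u^2$ as an information clock appears in [8]. The iterated logarithm is that of sequential testing, found by Farrell [9], and thresholds with summable false alarm probabilities are standard there [16]. The pigeonhole argument over scales in Section 6 is modeled on Chen and Li's proof [7] of Farrell's bound.

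## 2. Preliminaries

Let $\mathrm P$ be Wiener measure on continuous paths $[0,T]\to\mathbb R^d$, let $X$ be the coordinate process, and let $(\mathcal F_t)$ be its augmented filtration. Every martingale is then a continuous stochastic integral against $X$. Unless stated otherwise, $c,C$ denote positive absolute constants that may change between occurrences. We write $\mathrm{KL}$ for relative entropy.

**Lemma 1.** *Let $Q,Q'$ be probability measures.*

- (A) *If $0\le F\le1$, then $\mathrm E_Q[F]\le2\,\mathrm E_{Q'}[F]+2\min\{\mathrm{KL}(Q|Q'),\mathrm{KL}(Q'|Q)\}$.*
- (B) *For any event $A$, $\ \mathrm{KL}(Q|Q')\ge Q[A]\big(\log(Q[A]/Q'[A])-1\big)$.*

*Proof.* By the triangle inequality in $L^2$,
$$\sqrt{\mathrm E_QF}\le\sqrt{\mathrm E_{Q'}F}+\|\sqrt{dQ}-\sqrt{dQ'}\|_2 .$$
The square of the last norm is at most either relative entropy, which gives (A). For (B), restrict both measures to $\{A,A^c\}$ and use $(1-x)\log(1-x)\ge-x$. ∎

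The next lemma lets us spend a prescribed amount of energy before any given stopping time.

**Lemma 2.** *Let $\tau\le\rho\le T$ be stopping times. There is a progressively measurable $v\ge0$, vanishing outside $[\tau,\rho]$, such that $\int_\tau^\rho v^2dt=1$ almost surely on $\{\tau<\rho\}$.*

*Proof.* Set $\gamma_t=\mathrm E[\rho\,|\,\mathcal F_t]-t$ and write $d\gamma=\zeta\cdot dX-dt$. Since $\gamma_\rho=0$, the first zero $\rho'$ of $\gamma$ satisfies $\rho'\le\rho$. Optional stopping gives $\mathrm E[\rho']=\mathrm E[\rho]$, so $\gamma>0$ before time $\rho$.

Thus $\log\gamma_t\to-\infty$ as $t\uparrow\rho$, while
$$d\log\gamma=\frac{\zeta}{\gamma}\cdot dX-\Big(\frac{|\zeta|^2}{2\gamma^2}+\frac1\gamma\Big)dt .$$
A continuous local martingale converges on the event that its quadratic variation is finite. Hence $\int_\tau^\rho(|\zeta|^2\gamma^{-2}+\gamma^{-1})\,dt=\infty$ on $\{\tau<\rho\}$, although the integral up to any $t<\rho$ is finite. Let $v^2$ equal this integrand from time $\tau$ until the integral reaches $1$, and let $v=0$ otherwise. ∎

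## 3. Strategies and the problem with known $b$

A *strategy* is a progressively measurable process $u$ with values in $\mathbb R^d$ whose *energy* $I_t=\int_0^t|u|^2ds$ is continuous as a map from $[0,T]$ to $[0,\infty]$. Define

$$\Lambda^b=\exp\Big(b\int_0^Tu\cdot dX-\frac{b^2}2I_T\Big)\ \text{ on }\{I_T<\infty\},\qquad \Lambda^b=0\ \text{ otherwise}.$$

If $\mathrm E[\Lambda^b]=1$, we set $d\mathrm P_b=\Lambda^bd\mathrm P$. By Girsanov's theorem, $W=X-b\int u\,dt$ is a Brownian motion under $\mathrm P_b$. We then define

$$\mathrm{ECost}(u,b)=\mathrm E_b[\Phi+I_T].$$

If $\mathrm E[\Lambda^b]<1$, the controlled system uses infinite energy with positive probability, and we set $\mathrm{ECost}(u,b)=\infty$. One may also let strategies use an independent random seed. Our upper bounds do not need one, and the proofs of our lower bounds are unaffected by it.

Suppose $\tau$ is a stopping time and $I_\tau$ is bounded. The strategy that sets $u=0$ after time $\tau$ has a law $\mathrm P_b^\tau$ equivalent to $\mathrm P$. This law agrees with $\mathrm P_b$ on $\mathcal F_\tau$ whenever $\mathrm P_b$ exists. Taking expectations of the logarithms of the densities gives

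$$\mathrm{KL}(\mathrm P_b|\mathrm P)\le\frac{b^2}2\,\mathrm E_b[I_T],\qquad \mathrm{KL}(\mathrm P|\mathrm P_b^\tau)=\frac{b^2}2\,\mathrm E[I_\tau]. \tag{3.1}$$

The following formula is classical [2, 10, 13].

**Lemma 3.** *We have $\mathrm{ECost}_{\rm opt}(0)=\mathrm E[\Phi]$, and $J(b)=-\log\mathrm E[e^{-b^2\Phi/2}]$ for $b\ne0$.*

*Proof.* The first claim is clear. The Gibbs variational principle states that
$$-\log \mathrm E[e^{-b^2\Phi/2}]\le \mathrm{KL}(Q|\mathrm P)+\tfrac12b^2\,\mathrm E_Q[\Phi] \tag{3.2}$$
for every $Q$, with equality when $dQ/d\mathrm P$ is proportional to $e^{-b^2\Phi/2}$. Together with (3.1), this bounds $J(b)$ from below.

For the optimal $Q$, let $h$ be the density martingale and write $dh=\zeta\cdot dX$. Föllmer's theorem [10, 13] states that $\mathrm{KL}(Q|\mathrm P)=\frac12\mathrm E_Q\int_0^T|\zeta/h|^2dt$. The strategy $u=\zeta/(bh)$, stopped if $h$ vanishes, has law $Q$ and therefore attains equality. ∎

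Thus $J$ is even, and it is positive, finite, continuous and nondecreasing on $(0,\infty)$.

**Lemma 4.** *For $b\neq0$ and $0<b_1\le b_2$,*

$$c\min\{1,J(b)\}\le\mathrm E[\min\{1,b^2\Phi\}]\le C\min\{1,J(b)\}, \tag{3.3}$$

$$\log\frac{b_2}{b_1}\le\Big(1+\log_2\frac{J(b_2)}{J(b_1)}\Big)\exp\big(\Pi\,(1+J(b_2))\big). \tag{3.4}$$

*Proof.* The identity $1-e^{-J(b)}=\mathrm E[1-e^{-b^2\Phi/2}]$ gives (3.3). For (3.4), cut $[b_1,b_2]$ into at most $1+\log_2(J(b_2)/J(b_1))$ intervals on which $J$ at most doubles. Each interval either has logarithmic length less than $1$ or is a plateau. ∎

## 4. Blocks and targets

For $k\in\mathbb Z$, define

$$p_k=\mathrm P[\Phi>2^k],\qquad \varphi_k=\mathrm E[\min\{1,2^{-k}\Phi\}],\qquad \pi_k=\sup_{j\ge k}\ p_j\,(\varphi_k/\varphi_j)^{1/2}.$$

Note that $p_k\le\varphi_k$ and $0<\varphi_{k+1}\le\varphi_k\le2\varphi_{k+1}$. The sequence $\pi_k$ is a regularization of the tail $p_k$.

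**Lemma 5.** *We have $p_k\le\pi_k\le\varphi_k\le1$. Both $\pi_k$ and $\pi_k\varphi_k^{-1/2}$ are nonincreasing. For any $n\in\mathbb Z$,*

$$\sum_{k\le n}2^k\pi_k\le C\,2^n\varphi_n=C\,\mathrm E[\min\{2^n,\Phi\}]. \tag{4.1}$$

*Proof.* The $j$th term of the supremum is at most $(\varphi_k\varphi_j)^{1/2}\le\varphi_k$. Monotonicity is clear from the definition. For $k\le n$, treating $j\le n$ and $j>n$ separately gives
$$\pi_k\le\sum_{j=k}^n2^{(j-k)/2}p_j+2^{(n-k)/2}\varphi_n .$$
Multiply by $2^k$, sum over $k\le n$, and use $\sum_{j\le n}2^jp_j\le2\,\mathrm E[\min\{2^n,\Phi\}]$. ∎

The *rank* $i(k)$ is the integer $i\ge0$ with $4^{-i-1}<\pi_k\le4^{-i}$. We set $i(k)=\infty$ if $\pi_k=0$. The *blocks* $\mathcal K_i=\{k:i(k)=i\}$ are consecutive intervals of integers, some of which may be empty. Let $\mathcal K_{i_0}$ be the first nonempty block. It is unbounded below, and $i_0<\infty$ because $\mathrm P[\Phi>0]>0$.

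We now construct the targets. For $j\ge1$, let $\bar r_j=\inf\{r\ge0:\mathrm P[\Phi>r]\le4^{-j}\}\in[0,\infty]$. For $i\ge1$, define

$$N^i_t=\mathrm E\Big[\sum_{j\ge i}2^{j-i}\,\mathbb 1_{\Phi>\bar r_j}\ \Big|\ \mathcal F_t\Big],\qquad S_i=\Big\{\sup_{t\le T}N_t^i<1\Big\}.$$

**Lemma 6.** *The following hold for $i\ge1$.*

- (A) $\mathrm P[S_i^c]\le2\cdot4^{-i}$.
- (B) *If $i(k)\ge i$, then $\Phi\le2^k$ almost surely on $S_i$.*
- (C) *If $\tau$ is a stopping time and $j>i$, then $\mathrm P[S_j|\mathcal F_\tau]\ge1/2$ almost surely on $\{\mathrm P[S_i|\mathcal F_\tau]>0\}$.*

*Proof.* We have $N^i_0\le\sum_{j\ge i}2^{j-i}4^{-j}=2\cdot4^{-i}$, so Doob's maximal inequality gives (A).

On $S_i$ we have $N^i_T<1$, hence $\Phi\le\bar r_i$. If $i(k)\ge i$, then $p_k\le4^{-i}$ and so $\bar r_i\le2^k$. This gives (B).

On the event in (C) we have $\sup_{t\le\tau}N_t^i<1$. Since $N^j\le N^i/2$, it follows that $\sup_{t\le\tau}N^j_t<1/2$. Now apply Doob's inequality to $N^j$ after time $\tau$. ∎

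For $k\in\mathcal K_0$, the event $\{\Phi\le2^k\}$ may be unlikely, and we need further targets. Let $m_k$ be the least integer $m\ge2$ with $\mathrm P[\Phi\le2^k]\ge4^{1-m}$, and let $m_k=\infty$ if there is none. Define

$$r_m=\inf\{r\ge0:\mathrm P[\Phi\le r]\ge4^{1-m}\},\qquad G_m=\{\Phi\le r_m\}\cap S_m .$$

The sequence $m_k$ is nonincreasing on $\mathcal K_0$. When $m_k<\infty$, Lemma 6(A) gives

$$G_{m_k}\subset\{\Phi\le2^k\},\qquad \mathrm P[G_{m_k}]\ge4^{-m_k}. \tag{4.2}$$

For $k\notin\mathcal K_0$ we set $m_k=0$.

## 5. The strategy

The strategy depends on *weights* $w_k$, defined for all $k$ of finite rank and satisfying

$$w_k\ge1,\qquad \sum_{k\in\mathcal K_i}e^{-w_k}\le1\quad\text{for each } i<\infty. \tag{5.1}$$

The upper bounds in Theorems 1 and 2 come from two choices of weights in the following lemma.

**Lemma 7.** *For any such weights, the strategy $u$ defined below satisfies $\mathrm{MReg}(u,0)\le C$. Moreover, let $b\ne0$ and $\Theta\ge1$. Suppose that $w_k\le\Theta+|b|2^{k/2}$ for every $k$ of finite rank with $b^22^k>1$. Then*

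$$\mathrm{MReg}(u,b)\le C\Big(1+\frac{\Theta}{1+J(b)}\Big).$$

At each time the strategy has a *target* $A$ and a *level* $\mu$, where $A$ is either $S_\mu$ or $G_\mu$. We write
$$h_t=\mathrm P[A|\mathcal F_t],\qquad dh=\zeta\cdot dX .$$
These processes are computed under $\mathrm P$, so they do not involve $b$. Initially $\mu=\max\{1,i_0\}$ and $A=S_\mu$. We first describe the two basic steps, and then their order.

**Test $k$.** This takes place in a *window* $[\tau,\rho]$, where $\tau<\rho<T$ are stopping times specified below. With $v$ as in Lemma 2, we play $u=2^{k/2}v\,e_1$ and record
$$\xi_k=\int_\tau^\rho v\,dX_1 .$$
The test uses energy $2^k$. It *raises an alarm* if
$$\xi_k^2\ge\theta_k:=200\,(w_k+m_k).$$

**Control Subepoch $k$.** This follows Test $k$ if and only if that test raises an alarm. Put $\hat b=2^{-k/2}\xi_k$ and $z=\zeta/h$. We play $u=z/\hat b$ until one of the following happens:

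1. $h=1$;
2. $\log h$ has fallen by $\xi_k^2/100$ since the start of the Subepoch;
3. the integral of $|z|^2$ over the Subepoch has reached $\xi_k^2$.

The energy used is at most $2^k$. Since $h_T\in\{0,1\}$, one of the three cases occurs by time $T$. In case 1 the Subepoch *succeeds*, and we set $u=0$ from then on. Otherwise it ends with $0<h<1$, hence before time $T$, and we pass to Epoch $k+1$.

**The Opening.** There is no first Epoch, so we schedule the windows of the first block in advance. If $i_0=0$, let $\sigma=0$. If $i_0\ge1$, we play $u=0$ until the first time $\sigma$ at which $h=1/2$. If there is no such time, then $u=0$ throughout.

For $k\in\mathcal K_{i_0}$, let $\mathcal G_k$ consist of the initial target and the events $G_{m_j}$ with $j\in\mathcal K_0$, $j\ge k$ and $m_j<\infty$. This family is finite, and it shrinks as $k$ increases. Let $\rho_k$ be the first time $t\ge\sigma$ at which

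$$\frac{t-\sigma}{T-\sigma}+\sum_{G\in\mathcal G_k}\bigg|\log\frac{\mathrm P[G|\mathcal F_t]}{\mathrm P[G|\mathcal F_\sigma]}\bigg|=\frac{2^k}{1+2^k}.$$

The left side is continuous in $t$ and nonincreasing in $k$. The right side is strictly increasing in $k$ and less than $1$. Hence $\sigma<\rho_{k-1}<\rho_k<T$.

For $k\in\mathcal K_{i_0}$, we perform Test $k$ in the window $[\rho_{k-1},\rho_k]$, provided that no earlier test has raised an alarm. This rule is not circular. The statistics for all these windows are defined directly from $X$, and under $\mathrm P$ they are standard normal. By (5.1) and the Borel–Cantelli lemma, only finitely many reach their thresholds. So if there is an alarm, there is a first one.

The Opening ends at the first alarm, or when $\mathcal K_{i_0}$ is exhausted. If it ends with an alarm at some $k\in\mathcal K_0$, we set $\mu=m_k$ and $A=G_{m_k}$ before starting Control Subepoch $k$.

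**Epoch $k$ after the Opening.** If $i(k)=\infty$, we set $u=0$ from then on. Otherwise there are three steps.

- *Waiting.* If $i(k)>\mu$, we *reset*: we put $\mu=i(k)$ and $A=S_\mu$. The old target had positive conditional probability, so now $h\ge1/2$ by Lemma 6(C). We play $u=0$ until $h=1/2$, or until time $T$ if this never happens. If $i(k)\le\mu$, we skip this step.
- *Testing.* We perform Test $k$. Its window starts at the current time $\tau$. It ends when $|\log(h_t/h_\tau)|$ reaches $2^{-|k|-2}$, or at time $(\tau+T)/2$ if that comes first.
- *Control.* If there is an alarm, we play Control Subepoch $k$. If not, we pass to Epoch $k+1$.

If every Epoch occurs, the energy increases continuously to $\infty$, and we set $u=0$ afterwards. This completes the definition.

### 5.1 Pathwise estimates

Let $\mathcal E_k$ be the event that Test $k$ occurs, so that $\mathcal E_{k+1}\subset\mathcal E_k$. Let $\tau_k$ be the start of its window, with $\tau_k=T$ on $\mathcal E_k^c$. We claim that almost surely

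$$\Phi+I_T\le4\sum_k2^k\,\mathbb 1_{\mathcal E_k}. \tag{5.2}$$

The energy is at most $2\sum_k2^k\mathbb 1_{\mathcal E_k}$. If all tests occur, there is nothing to prove. If no test occurs, then $S_{i_0}$ holds, and $\Phi=0$ by Lemma 6(B).

Otherwise let Test $k$ be the last one. If Control Subepoch $k$ succeeds, its target holds. That target is $G_{m_j}$ for some $j\le k$, or $S_\mu$ for some $\mu\le i(k)$, so $\Phi\le2^k$. In the remaining cases, either $i(k+1)=\infty$ or the wait in Epoch $k+1$ never ends. Both give $\Phi\le2^{k+1}$. This proves (5.2).

Next, let $\ell_j=\xi_j^2$ if Test $j$ occurs and raises an alarm, and let $\ell_j=0$ otherwise. If Control Subepoch $k$ occurs, let $D_k$ be the value of $-\log h$ at its start. Then

$$D_k\le3+\frac1{50}\sum_{j\le k}\ell_j . \tag{5.3}$$

To see this, we follow $-\log h$ through the strategy.

- At the end of the Opening it is at most $1+\log2$, unless the target has become $G_{m_j}$. In that case it is at most $1+m_j\log4\le1+\ell_j/100$, by (4.2).
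- All later tests together add less than $1$.
- Control Subepoch $j$ adds at most $\ell_j/100$.
- A reset, followed by its wait, returns the value to $\log 2$.

The last point allows us to improve (5.3). For $i\ge2$, let $\mathcal R_i$ be the event that some Test $j$ with $j\in\mathcal K_0$ and $m_j\ge i$ raises an alarm. Suppose $\mathcal K_i$ is nonempty and $\mathcal R_i$ fails. Then either $i=i_0$, or we reset on entering $\mathcal K_i$. Therefore,

$$\text{if } i(k)\ge i \text{ and } \mathcal R_i \text{ fails, the sum in (5.3) may be restricted to } i(j)\ge i. \tag{5.4}$$

### 5.2 Probability estimates for a single Epoch

Fix $b\in\mathbb R$ and write $s_k=|b|2^{k/2}$.

The energy up to time $\tau_k$ is bounded, so the laws $\mathrm P_b^{\tau_k}$ exist and are consistent. Every quantity estimated below is measurable with respect to some $\mathcal F_{\tau_k}$, and we write $\mathrm P_b$ for these laws. Note that $\mathrm E[\Lambda^b]\ge1-\mathrm P_b[\mathcal E_k]$. So if the sum below is finite, then $\mathrm E[\Lambda^b]=1$. By (5.2), in all cases,

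$$\mathrm{ECost}(u,b)\le4\sum_k2^k\,\mathrm P_b[\mathcal E_k]. \tag{5.5}$$

On $\mathcal E_k$ we have $\xi_k=2^{k/2}b+\int v\,dW_1$. The last integral has quadratic variation exactly $1$, so it is standard normal given $\mathcal F_{\tau_k}$. Let $\Gamma_k$ be its absolute value. We will use only the following facts:

$$\big||\xi_k|-s_k\big|\le\Gamma_k,\qquad |b/\hat b-1|\le\frac{\Gamma_k}{|\xi_k|},\qquad \mathrm P_b[\Gamma_k>x\,|\,\mathcal F_{\tau_k}]\le2e^{-x^2/2}. \tag{5.6}$$

The tail bound gives $\mathrm E_b[e^{\Gamma_k^2/4}|\mathcal F_{\tau_k}]\le3$. Hence $\mathrm E_b[e^{\xi_k^2/8}|\mathcal F_{\tau_k}]\le3e^{s_k^2/4}$. Set $Y_k=e^{\ell_k/16}$. By Jensen's inequality,

$$\mathrm E_b[Y_k\,|\,\mathcal F_{\tau_k}]\le\sqrt3\,e^{s_k^2/8}. \tag{5.7}$$

On an alarm we have $Y_k\le e^{-\theta_k/16}e^{\xi_k^2/8}$. So if $s_k\le1$, then

$$\mathrm E_b[Y_k\mathbb 1_{\ell_k>0}\,|\,\mathcal F_{\tau_k}]\le e^{-w_k-12m_k},\qquad \mathrm E_b[Y_k\,|\,\mathcal F_{\tau_k}]\le1+e^{-w_k}. \tag{5.8}$$

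We next show that

$$\mathrm P_b[\mathcal E_{k+1}]\le Ce^{-cs_k^2}\,\mathrm P_b[\mathcal E_k]+\mathrm P_b\big[\ell_k>0,\ D_k>0.4\,s_k^2\big]\qquad\text{if } s_k^2\ge2\theta_k. \tag{5.9}$$

Given $\mathcal E_k$, we have $\Gamma_k\le s_k/100$ except with probability $2e^{-cs_k^2}$. In that case $|\xi_k|\ge0.99s_k$, so there is an alarm, and $|b/\hat b-1|\le1/99$. During the Control Subepoch,

$$d\log h=z\cdot dX-\tfrac12|z|^2dt=z\cdot dW+\big(b/\hat b-\tfrac12\big)|z|^2dt, \tag{5.10}$$

and the drift is at least $0.48|z|^2$.

The martingale $\int z\cdot dW$ has quadratic variation at most $\xi_k^2$. By the exponential martingale inequality, it stays above $-\xi_k^2/100$, except with conditional probability $e^{-\xi_k^2/20000}$. When it does so, case 2 cannot occur. In case 3, $\log h$ would have risen by at least $0.47\xi_k^2>0.4s_k^2$. Since $h\le1$, this is impossible if $D_k\le0.4s_k^2$. The Subepoch then succeeds, and (5.9) follows.

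### 5.3 The Epochs in which $b$ is too small to detect

Let $\mathcal H_i$ be the event that some test of rank $i$ occurs. We claim that

$$\mathrm P[\mathcal H_i]\le C4^{-i}. \tag{5.11}$$

We may assume $i\ge2$. On $\mathcal H_i\setminus\mathcal R_i$ we have waited for $\mathrm P[S_i^c|\mathcal F_t]$ to reach $1/2$. By Lemma 6(A) and Doob's inequality, this has probability at most $4^{1-i}$. Also $\mathrm P[\mathcal R_i]\le e^{-12i}$, by (5.1) and (5.8) with $b=0$. This proves (5.11).

In particular $\mathrm P[\mathcal E_k]\le C\pi_k$. Now (5.5) and (4.1) give $\mathrm{ECost}(u,0)\le C\,\mathrm E[\Phi]$, which is the first claim of Lemma 7.

From now on $b\ne0$. Let $n$ be the integer with $s_n\le1<s_{n+1}$. By (3.3),

$$\varphi_n\le C\min\{1,J(b)\}. \tag{5.12}$$

Set $a_k=\sum_{j\le k}s_j^2\,\mathrm P_b[\mathcal E_j]$. By (3.1), $\mathrm{KL}(\mathrm P_b^{\tau_k}|\mathrm P)\le a_{k-1}$. If $k$ has finite rank, then $\mathcal E_k\subset\mathcal H_{i(k)}\in\mathcal F_{\tau_k}$. Lemma 1(A) and (5.11) therefore give

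$$\mathrm P_b[\mathcal E_k]\le\mathrm P_b[\mathcal H_{i(k)}]\le C\pi_k+2a_{k-1}. \tag{5.13}$$

If $k$ has infinite rank, $\mathcal E_k$ is empty. In either case,
$$a_k\le(1+2s_k^2)\,a_{k-1}+Cs_k^2\pi_k .$$
We have $a_k\to0$ as $k\to-\infty$, and $\sum_{k\le n}s_k^2\le2$. Iterating and applying (4.1), we obtain

$$a_n\le C\sum_{k\le n}s_k^2\pi_k\le C\varphi_n. \tag{5.14}$$

### 5.4 The Epochs in which $b$ can be detected

Our goal here is to show that

$$\sum_{k>n}s_k^2\,\mathrm P_b[\mathcal E_k]\le C\varphi_n\,\big(\Theta+J(b)\big). \tag{5.15}$$

Only $k$ of finite rank contribute, so we may assume that $i:=i(n)$ is finite. By (5.13) and (5.14),

$$\mathrm P_b[\mathcal E_k]\le\mathrm P_b[\mathcal H_i]\le C\varphi_n\quad\text{for any } k>n. \tag{5.16}$$

The main step is the estimate

$$\mathrm E_b\big[\mathbb 1_{\ell_k>0}\,e^{50D_k/16}\big]\le C\varphi_n\,e^{s_k^2/2}\quad\text{for any } k>n. \tag{5.17}$$

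By (5.3), $e^{50D_k/16}\le C\prod_{j\le k}Y_j$. We bound the expectations of such products by conditioning successively on the $\mathcal F_{\tau_j}$. Monotone convergence handles the infinitely many factors. By (5.7), the indices $n<j\le k$ contribute at most
$$3^{(k-n)/2}e^{s_k^2/4}\le2s_k^2\,e^{s_k^2/4}\le Ce^{s_k^2/2}.$$
By (5.8) and (5.1), the indices $j\le n$ in any one block contribute at most a factor $e$.

If $i\le1$, at most two blocks meet $\{j\le n\}$, and $\varphi_n\ge\pi_n>1/16$. This gives (5.17).

Suppose $i\ge2$. On the complement of $\mathcal R_i$ we use (5.4) and (5.16). This part of the expectation is at most
$$C\,\mathrm E_b\Big[\mathbb 1_{\mathcal H_i}\prod_{j\le k,\ i(j)\ge i}Y_j\Big]\le C\,\mathrm P_b[\mathcal H_i]\,e^{s_k^2/2}\le C\varphi_ne^{s_k^2/2}.$$
Here we used that $\mathcal H_i\in\mathcal F_{\tau_j}$ for every $j$ in the product.

On $\mathcal R_i$, we sum over the index $j\in\mathcal K_0$ of an alarm with $m_j\ge i$. For that index we use the first bound in (5.8). At most $i+1$ blocks meet $\{j\le n\}$, so
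$$\mathrm E_b\Big[\mathbb 1_{\mathcal R_i}\prod_{j\le k}Y_j\Big]\le C\sum_{j\in\mathcal K_0}e^{-w_j-12i}\,e^{i+1}\,e^{s_k^2/2}\le C4^{-i}e^{s_k^2/2}.$$
Since $4^{-i}<4\pi_n\le4\varphi_n$, this completes the proof of (5.17).

By (5.17) and Markov's inequality, the last term of (5.9) is at most $C\varphi_ne^{-3s_k^2/4}$. With (5.16), we get

$$\mathrm P_b[\mathcal E_{k+1}]\le C\varphi_ne^{-cs_k^2}\qquad\text{if } s_k^2\ge2\theta_k. \tag{5.18}$$

Now let $U=C_1(\Theta+J(b))$, where $C_1$ is a large absolute constant, and suppose $s_k^2\ge U$. By Lemma 3,
$$\mathrm P[\Phi\le2^k]\ge e^{-J(b)}-e^{-s_k^2/2}\ge\tfrac12e^{-J(b)} .$$
Hence $m_k\le C(1+J(b))$. Since $w_k\le\Theta+s_k$, we have $2\theta_k\le s_k^2$ if $C_1$ is large enough, and (5.18) applies.

In (5.15), the terms with $s_{k-1}^2<U$ therefore contribute at most $C\varphi_nU$, by (5.16). The other terms contribute at most $C\varphi_n$, by (5.18). This proves (5.15).

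Combining (5.5), (5.12), (5.14) and (5.15), we find
$$b^2\,\mathrm{ECost}(u,b)\le C\big(\Theta+J(b)\big)\min\{1,J(b)\}.$$
Dividing by $2J(b)$ completes the proof of Lemma 7. ∎

### 5.5 Choosing the weights

*The upper bound in Theorem 2.* Take $w_k=2+2\log(1+|k|)$, which satisfies (5.1). For $k>n$ we have $s_k\ge2^{(k-n-1)/2}$, and so
$$w_k\le2+2\log(1+|n|)+2\log(1+k-n)\le C\log\big(e+\big|\log|b|\big|\big)+s_k .$$
Apply Lemma 7 with $\Theta=C\log(e+|\log|b||)$.

*The upper bound in Theorem 1.* We may assume $\Pi<\infty$. Write $J_k=J(2^{-k/2})$. By (3.3), $\min\{1,J_k\}$ is comparable to $\varphi_k$.

Let $1\le i<\infty$ and let $k<k'$ lie in $\mathcal K_i$. Since $p_k\le1/4$, Lemma 3 gives $J_k\le\frac12+\log\frac43<1$. By Lemma 5,
$$(\varphi_k/\varphi_{k'})^{1/2}\le\pi_k/\pi_{k'}<4,$$
so $J_k\le CJ_{k'}$. Now (3.4) gives $k'-k\le Ce^{2\Pi}$. For $k\in\mathcal K_i$ we may therefore take
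$$w_k=1+\log\#\mathcal K_i\le C\Pi .$$

Next let $k<k'$ lie in $\mathcal K_0$. Then $\varphi_{k'}>1/4$, so $J_{k'}\ge c$. Now (3.4) gives $k'-k\le\exp(C\Pi(1+J_k))$. Thus $\mathcal K_0$ has a largest element $k^*$, and for $k\in\mathcal K_0$ we take
$$w_k=1+2\log(1+k^*-k)\le C\Pi\,(1+J_k).$$

These weights satisfy (5.1) and do not depend on $b$. If $b^22^k>1$, then $J_k\le J(b)$. So Lemma 7 applies with $\Theta=C\Pi(1+J(b))$, and it gives $\mathrm{MReg}^*(u)\le C\Pi$.

## 6. Lower bounds on the regret

**Lemma 8.** *For any plateau $[b_1,b_2]$ and any strategy $u$,*

$$\sup_{b_1\le b\le b_2}\mathrm{MReg}(u,b)\ge c\,\frac{\log\log(b_2/b_1)}{1+J(b_1)} .$$

*Proof.* Let $R\ge1$ denote the supremum, which we may assume is finite. Set
$$U=R\,(1+J(b_1)),\qquad y=\min\{1,J(b_1)\},\qquad Z=\Phi+I_T .$$
We must show that $\log(b_2/b_1)\le e^{CU}$. For $b\in[b_1,b_2]$, the plateau condition and (3.1) give

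$$\mathrm E_b[b^2Z]\le4RJ(b_1)\le4Uy,\qquad \mathrm{KL}(\mathrm P_b|\mathrm P)\le2Uy. \tag{6.1}$$

The plan is to show that, under $\mathrm P_b$, the cost $Z$ is of order $b^{-2}$ with probability at least $cy$. For well separated values of $b$ these events are disjoint. One of them must then be very unlikely under $\mathrm P$, and this forces a large relative entropy.

First, Lemma 1(A) and (6.1) with $b=b_2$ give

$$\mathrm E[\min\{1,b_2^2Z\}]\le12Uy. \tag{6.2}$$

Next, let $C_0$ be a large absolute constant and put $\beta=C_0b_1$. We may assume $\beta\le b_2$. Pointwise,
$$\min\{1,b_1^2\Phi\}\le\mathbb 1_{\beta^2\Phi>1}+C_0^{-2}\min\{1,\beta^2\Phi\}.$$
Take expectations, and use (3.3) together with $J(\beta)\le2J(b_1)$. If $C_0$ is large enough, we obtain an absolute constant $c_0\in(0,1)$ such that

$$\mathrm P[b^2Z>1]\ge\mathrm P[\beta^2\Phi>1]\ge c_0y\quad\text{for any } b\ge\beta. \tag{6.3}$$

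Set $\varepsilon=c_0/(24U)$ and $L=32U/c_0$. Suppose that

$$\beta\le b\le\sqrt\varepsilon\,b_2. \tag{6.4}$$

Let $\tau$ be the first time at which $b^2I_t=\varepsilon$, with $\tau=T$ if there is none. By (3.1), (6.4) and (6.2),
$$\mathrm{KL}(\mathrm P|\mathrm P^\tau_b)=\frac\varepsilon2\,\mathrm E\big[\min\{1,b^2I_T/\varepsilon\}\big]\le6\varepsilon Uy=\frac{c_0y}4 .$$
Lemma 1(A) and (6.3) now give $\mathrm P_b^\tau[b^2Z\ge\varepsilon]\ge c_0y/4$.

The densities of $\mathrm P_b^\tau$ and $\mathrm P_b$ agree on the complementary event $\{b^2Z<\varepsilon\}$. Hence the same bound holds for $\mathrm P_b$. Also $\mathrm P_b[b^2Z\ge L]\le c_0y/8$, by (6.1). Therefore

$$\mathrm P_b[A_b]\ge c_0y/8,\qquad\text{where } A_b=\{\varepsilon\le b^2Z<L\}. \tag{6.5}$$

Consider the values $b=\beta(L/\varepsilon)^{j/2}$ for $j=0,1,2,\dots$, and let $M$ be the number of them that satisfy (6.4). The corresponding events $A_b$ are disjoint and are contained in $\{b_2^2Z\ge1\}$. If $M\ge1$, then (6.2) shows that one of them has $\mathrm P[A_b]\le12Uy/M$. For this $b$, Lemma 1(B), (6.1) and (6.5) give
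$$\log\frac{c_0M}{96U}-1\le\frac{\mathrm{KL}(\mathrm P_b|\mathrm P)}{\mathrm P_b[A_b]}\le\frac{16U}{c_0}.$$
Thus $M\le e^{CU}$. By the definition of $M$, we have $\beta(L/\varepsilon)^{M/2}>\sqrt\varepsilon\,b_2$. It follows that
$$\log(b_2/b_1)\le C(M+1)\log(2U)\le e^{CU}. \qquad ∎$$

Every regret is at least $1$, so Lemma 8 gives the lower bound in Theorem 1.

To finish Theorem 2, suppose $\mathrm P[\Phi=\infty]>0$. Then $J(b)$ has a finite positive limit $J(0+)$ as $b\downarrow0$. For every sufficiently small $b_2$ and every $b_1\le b_2/e$, the interval $[b_1,b_2]$ is a plateau. Suppose that $\mathrm{MReg}(u,b)\le\delta\log\log(1/b)$ for all $0<b\le b_2$. Letting $b_1\to0$ in Lemma 8 gives $\delta\ge c/(1+J(0+))$, as required.

If $\mathrm P[\Phi=0]>0$, then $J$ has a finite positive limit at infinity. The same argument applies, with $b_1$ large and fixed and $b_2\to\infty$. Theorems 1 and 2 are proved.

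## 7. Linear, Lipschitz and other examples

In this section we prove Corollary 1. By Theorem 1, it suffices to estimate $\Pi$.

**Lemma 9.** *Let $\Phi_0$ be the squared norm of a Gaussian vector, not necessarily centered, in a separable Hilbert space. If $K^{-1}\Phi_0\le\Phi\le K\Phi_0$, then $\Pi\le3+\log(1+\log K)$.*

*Proof.* Write $\Phi_0=\lambda_0+\sum_{j\ge1}\lambda_j(g_j+x_j)^2$, where $\lambda_j\ge0$ and the $g_j$ are independent standard normal variables. Let $M=\mathrm E[\Phi_0]$. Using $e^x\ge1+x$, we get
$$\big(\mathrm E[e^{-b^2\Phi_0/2}]\big)^{-2}=e^{b^2\lambda_0}\prod_{j\ge1}(1+b^2\lambda_j)\exp\Big(\frac{b^2\lambda_jx_j^2}{1+b^2\lambda_j}\Big)\ge1+b^2M .$$
Together with Jensen's inequality, this gives
$$\tfrac12\log(1+b^2M/K)\le J(b)\le\tfrac12Kb^2M .$$

Let $[b_1,b_2]$ be a plateau and put $y=J(b_1)$. Then $b_1^2M\ge2y/K$, and $b_2^2M\le K(e^{4y}-1)\le4Kye^{4y}$. Hence
$$\log(b_2/b_1)\le1+\log K+2y\le(1+\log K)\,e^{2y},$$
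and the lemma follows. ∎

*Part (A).* The uncontrolled trajectory is Gaussian, so Lemma 9 applies with $K=1$.

*Part (B).* Define the Gaussian process $V(t)=q_0+X(t)+\int_0^tf(s,0)\,ds$. Then
$$|q(t)-V(t)|\le a\int_0^t|q(s)|\,ds .$$
In $L^2[0,T]$ this gives $\|V\|\le(1+aT)\|q\|$. By Gronwall's inequality,
$$|q(t)|\le|V(t)|+a\int_0^te^{a(t-s)}|V(s)|\,ds,$$
so $\|q\|\le e^{aT}\|V\|$ by Young's inequality. Apply Lemma 9 with $\Phi_0=\|V\|^2$ and $K=e^{2aT}$.

*Part (C).* If $\sup_t|X(t)|\le1$, then $q=X-1$ and $\Phi\le4$. Hence $J(1)\le C$.

If $X\ge2$ on $[\frac12,1]$, then on that interval
$$q(t)\ge1+a\int_{1/2}^t\max\{q,0\}\,ds .$$
So $q(t)\ge e^{a(t-1/2)}$ there, and $\Phi\ge\frac14e^{a/2}$. This event has a positive probability that does not depend on $a$. By (3.3), $J(e^{-a/4})\ge c$.

Now (3.4), with $b_1=e^{-a/4}$ and $b_2=1$, gives $a\le Ce^{C\Pi}$. Since $\Pi\ge1$, we conclude that $\Pi\ge c\log(2+a)$.

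*Part (D).* Here constants may depend on $\Phi$ and $\varepsilon$. As $b\to0$, we have $J(b)/b^2\to\frac12\mathrm E[\Phi]\in(0,\infty)$. So $J(eb)>2J(b)$ for small $b>0$, and every plateau has $b_1\ge c$. By Markov's inequality,
$$e^{-J(b)}\le\mathrm P[\Phi\le1/b]+e^{-b/2}\le C\log^{-\varepsilon}(2+b).$$
On any plateau, therefore,
$$\log\log(b_2/b_1)\le C(1+J(b_2))\le C(1+J(b_1)).$$
Thus $\Pi<\infty$. ∎

## 8. The strategy for an unknown matrix

We now prove Theorem 3. The definitions of Section 3 apply with $Bu$ in place of $bu$. The scalar matrices are allowed, so the lower bound follows from Theorem 1.

Put $b=\sigma_{\min}(B)$. The first inequality in (3.1) becomes
$$\mathrm{KL}(\mathrm P_B|\mathrm P)\le\tfrac12\kappa^2b^2\,\mathrm E_B[I_T]. \tag{8.1}$$
If $B\ne0$, then (3.2), applied with $\kappa b$ in place of $b$, shows that the optimal cost for known $B$ is at least
$$2J(\kappa b)/(\kappa b)^2\ge\kappa^{-2}\,\mathrm{ECost}_{\rm opt}(b).$$
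It therefore suffices to prove the cost bounds behind Lemma 7, with constants depending on $d$ and $\kappa$. We change the strategy in two places.

**Test $k$.** With $v$ as in Lemma 2, we play $u=(2d^32^k)^{1/2}v\,e_l$ while $\int v^2dt$ lies in $[\frac{l-1}d,\frac ld)$, for $l=1,\dots,d$. We set
$$\hat B=\frac1{2d^22^k}\int dX\,u^{\mathsf T},\qquad \xi_k=2^{k/2}\sigma_{\min}(\hat B),\qquad \Gamma_k=2^{k/2}\|\hat B-B\| .$$

**Control Subepoch $k$.** We play $u=\hat B^{-1}z$, with the same three stopping rules. The energy used is again at most $2^k$.

We now check (5.6). We have $\Gamma_k=\|G\|/(\sqrt2\,d)$, where, given $\mathcal F_{\tau_k}$, the matrix $G$ has independent standard normal entries. Bounding $\|G\|$ by the Frobenius norm gives
$$\mathrm E_B[e^{\Gamma_k^2/2}\,|\,\mathcal F_{\tau_k}]\le\Big(1-\frac1{2d^2}\Big)^{-d^2/2}\le2 .$$
This yields the tail bound in (5.6). Moreover,
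$$|\xi_k-s_k|\le\Gamma_k,\qquad \|B\hat B^{-1}-\mathrm{Id}\|\le\Gamma_k/\xi_k .$$
The drift in (5.10) becomes $z\cdot B\hat B^{-1}z-\frac12|z|^2$, which is still at least $0.48|z|^2$ when $\Gamma_k\le s_k/100$. So the Opening is well defined, and (5.3), (5.4), (5.7)–(5.9) and (5.11) hold unchanged.

The energy of Epoch $k$ is now at most $(2d^3+1)2^k$. This changes the constant in (5.2) and (5.5). Together with (8.1), it also changes the coefficient of $a_{k-1}$ in (5.13) to a constant depending on $d$ and $\kappa$. The rest of Section 5 then applies as written, with constants $C(d,\kappa)$. This proves Theorem 3. ∎
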